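# Distributed Robust Seeking of Nash Equilibrium for Large Networked Games: Coupling Thresholds under Delayed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much unmodeled coupling can be handled when $N$ first-order players seek a Nash equilibrium from samples that arrive with a delay $\tau$. The coupling grows at most linearly around the equilibrium, with slope $L$ in the maximum norm, and the disturbances vary at rate at most $D$. We bound the worst-case error of all deterministic strategies, including centralized ones. For a fixed, sufficiently small sampling period and large $N$, there are three regimes.

If $L\tau<1/2$, local linear extended state observers give a steady-state error bounded independently of $N$. In the limit of large networks and then fast sampling, they attain the exact minimax error $D\tau^2/(2-4L\tau)$.

If $1/2<L\tau<1$, the minimax steady-state error is of order $ND\tau^2$, and rejecting even constant disturbances takes a time proportional to $N$. A cooperative observer attains these orders, apart from the computation of the equilibrium, on graphs of bounded diameter.

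If $L\tau>1$, no strategy guarantees any finite error bound.

## I. Introduction

Distributed Nash equilibrium seeking is well developed for players whose actions can be assigned freely (see, e.g., [2]–[4]). Physical players are also subject to disturbances and modeling errors, which have been treated by internal models [5] and data-driven designs [6]. Ye [1] considered players affected by a disturbance and by an unknown function of *all* the actions. Each player treats the sum of these terms as an extended state, estimates it locally and cancels it. A Proportional-Integral (PI) observer gives practical convergence in the absence of coupling, and a signum-based observer gives semi-global asymptotic convergence in its presence. **These guarantees use instantaneous measurements and large gains. They do not say how much coupling can be handled when the measurements are delayed, or whether local observers are then the right architecture.**

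Limits of feedback under nonparametric uncertainty were introduced by Xie and Guo [7]. Xue and Guo [8] studied sampled scalar systems under a linear growth bound, which is the type of uncertainty used here. Discrete-time network and vector versions appear in [9], [10]. These works ask whether the state can be kept bounded. Performance losses that grow with the network size are known for structured controllers with relative measurements [11], [12]. For a given linear controller, robustness in the maximum norm is characterized by $\ell_1$ theory [13]. **This paper shows that unknown coupling causes a size-dependent loss well before boundedness is lost, and that no controller structure avoids it.** The contributions are threefold:

1. Lower bounds are proved for all deterministic sampled strategies, even those that know the equilibrium and all the players' samples. For $L\tau>1/2$, the worst-case steady-state error and settling time grow at least linearly in $N$. For $L\tau>1$ and large $N$, the worst-case error is infinite.
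2. Two distributed strategies are designed for sufficiently fast sampling. A local PI-based observer covers $L\tau<1/2$ and is asymptotically minimax optimal. A cooperative observer covers $L\tau<1$ and matches the linear growth on graphs of bounded diameter.
3. For $L\tau>1/2$, every common local rule that is tuned independently of $N$ and rejects steps has unbounded worst-case overshoot as $N$ grows, even if the equilibrium is known. In the same setting with $L\tau<1$ and fast sampling, the overshoot of the cooperative observer is bounded independently of $N$.

Section II gives the notations and Section III formulates the problem. The main results are in Section IV. Sections V and VI contain an application and a numerical example. Section VII concludes, and Section VIII contains the proofs.

## II. Preliminaries and notations

The players communicate over a graph $\mathcal G$. If $\mathcal G$ is undirected and connected, with Laplacian $\mathcal L$, then for small $\epsilon>0$ the matrix $[w_{ij}]=I-\epsilon\mathcal L$ is doubly stochastic and is a Euclidean contraction on the vectors with zero mean. We fix such a matrix.

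*Notations:* $\|\cdot\|$ is the maximum norm, $\mathbf e_i$ is the $i$th unit vector, and $a_+=\max\{a,0\}$. The Lebesgue measure of a set $G$ is $|G|$. For a sampling period $h$, we write $x[k]=x(kh)$ and call $[kh,(k+1)h)$ period $k$. A function is piecewise smooth if each bounded interval splits into finitely many pieces on whose closures it extends to a $C^\infty$ function.

## III. Problem Formulation

As in [1], player $i\in\{1,\dots,N\}$ wants to minimize $f_i(\mathbf x)$ over its action $x_i\in\mathbb R$, subject to

$$\dot x_i=u_i+g_i(\mathbf x)+d_i(t),\tag{1}$$

where $g_i$ and $d_i$ are unknown. A profile $\mathbf x^*$ is a Nash equilibrium if no player can lower its cost by changing only its own action.

The sample $x_i[k]$ becomes available to player $i$ at time $kh+\tau$, where $\tau=mh$ and $m\ge1$ is an integer. Neighbors exchange messages once per period.

**Assumption 1.** The costs are continuously differentiable. The map with components $\partial f_i/\partial x_i$ is globally Lipschitz and strongly monotone. The graph $\mathcal G$ is undirected and connected.

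In particular, $\mathbf x^*$ exists and is unique.

**Assumption 2.** The map $\mathbf g$ is locally Lipschitz, and for some $L>0$ and $D\ge0$,

$$\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x^*)\|\le L\|\mathbf x-\mathbf x^*\|,\qquad \|\mathbf d(t)-\mathbf d(s)\|\le D|t-s|.\tag{2}$$

Let $\mathbf b(t)=\mathbf g(\mathbf x^*)+\mathbf d(t)$. This is the unknown term that must be canceled at the equilibrium. For $\rho>0$, a triple $(\mathbf g,\mathbf d,\mathbf x(0))$ is *admissible* if it satisfies Assumption 2 and

$$\|\mathbf x(0)-\mathbf x^*\|\le\rho,\qquad \tau\|\mathbf b(0)\|\le\rho.$$

**Definition 1.** A *strategy* is any deterministic rule that assigns a piecewise smooth input $\mathbf u$ on period $k$ to the samples $\mathbf x[0],\dots,\mathbf x[k-m]$. No sample is available for $k<m$. The rule may depend on $\mathbf x^*,N,L,D,\rho,h,m$. The *minimax error* after time $t$ is

$$\mathcal E_N(t)=\inf_{\text{strategies}}\ \sup_{\text{admissible triples}}\ \sup_{s\ge t}\|\mathbf x(s)-\mathbf x^*\|,$$

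and $\mathcal E_N(\infty)$ is its limit as $t\to\infty$.

**Remark 1.** The first bound in (2) holds if $\sum_j|\partial g_i/\partial x_j|\le L$ for each $i$. Thus $L$ measures the coupling felt by one player and has the same meaning for every network size. Definition 1 allows centralized, nonlinear and adaptive strategies with unlimited memory and input amplitude.

Unless stated otherwise, $c$, $C$ and $N_0$ denote positive constants that depend only on $Lh$ and $m$. They may change from line to line.

## IV. Main Results

We first design two distributed strategies and then prove limits that hold for all strategies.

Both designs obtain a reference $p_i[k]$ from standard distributed gradient play (cf. [4]). Player $i$ keeps $\mathbf y_i\in\mathbb R^N$ and runs

$$\mathbf y_i[k+1]=\sum_jw_{ij}\mathbf y_j[k]-\alpha\frac{\partial f_i}{\partial x_i}(\mathbf y_i[k])\,\mathbf e_i,\qquad p_i[k]=y_{ii}[k].\tag{3}$$

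Write $\pi_k=\|\mathbf p[k]-\mathbf x^*\|$. The following known fact is included for completeness.

**Lemma 1.** Under Assumption 1, $\pi_k\to0$ exponentially for every sufficiently small $\alpha>0$.

*Proof.* Let $a_k$ be the Euclidean distance from the mean of the $\mathbf y_i[k]$ to $\mathbf x^*$. Let $s_k$ be the Euclidean norm of their stacked deviations from that mean. For small $\alpha$, strong monotonicity and Lipschitz continuity give

$$a_{k+1}\le(1-c_1\alpha)a_k+c_2\alpha s_k,\qquad s_{k+1}\le\sigma s_k+c_2\alpha(a_k+s_k),$$

where $c_1,c_2>0$ and $\sigma<1$ depend on the game and the graph. Hence $a_k+c_1s_k/(2c_2)$ contracts for small $\alpha$. ∎

We fix such an $\alpha$. The input has a constant value $u_i[k]$ on period $k$. It is zero for $k<m$, and for $k\ge m$ it is the predictor-type law (cf. [14])

$$u_i[k]=\frac{p_i[k]-x_i[k-m]}{h}-\sum_{j=k-m}^{k-1}u_i[j]-(m+1)\hat z_i[k].\tag{4}$$

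Here $\hat z_i$ estimates the extended state $z_i=g_i(\mathbf x)+d_i$. Both observers use

$$Z_i[j]=\frac{x_i[j+1]-x_i[j]}{h}-u_i[j],$$

which is the mean of $z_i$ over period $j$.

### A. Strategy design with a local state observer

Let

$$\hat z_i[k]=Z_i[k-m-1],\qquad Z_i[-1]=0.\tag{5}$$

This is the estimate produced by a sampled PI observer with both poles at the origin.

**Theorem 1.** Suppose that Assumption 1 holds and $L(\tau+\frac54h)<\frac12$. Then there is $\theta\in(0,1)$, depending only on $Lh$ and $m$, such that under (3)–(5), for every admissible triple and every $t$ in period $k$,

$$\|\mathbf x(t)-\mathbf x^*\|\le\frac{D(\tau+\frac32h)^2}{2(1-2L\tau-\frac52Lh)}+C\Big[(\rho+D\tau^2)\theta^k+\sum_{j=0}^k\theta^{k-j}\pi_j\Big].$$

*Proof.* See Section VIII-A.

### B. Strategy design with a cooperative state observer

A large innovation may come from a poor estimate of $b_i$ or from the deviation of another player. To separate these causes, the players share the number

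$$r[j]=\frac{L}{1-Lh/2}\max_i\max\big\{|x_i[j]-p_i[j]|,\ |x_i[j+1]-p_i[j]|\big\}.$$

Let $\Delta$ be an integer upper bound on the diameter of $\mathcal G$, and let $\nu=m+1+\Delta$. After $\Delta$ rounds of max-consensus, every player knows $r[j]$ by time $(j+\nu)h$. With $\zeta_i[j]=0$ for $j<0$, the observer is

$$\begin{aligned}\varepsilon_i[j]&=Z_i[j]-\zeta_i[j-1],\\ \zeta_i[j]&=\zeta_i[j-1]+\operatorname{sgn}(\varepsilon_i[j])\,\big(|\varepsilon_i[j]|-r[j]\big)_+,\\ \hat z_i[k]&=\zeta_i[k-\nu].\end{aligned}\tag{6}$$

**Theorem 2.** Suppose that Assumption 1 holds and $L(\tau+\frac32h)<1$. Then under (3), (4) and (6), for every admissible triple and every $t$ in period $k$,

$$\|\mathbf x(t)-\mathbf x^*\|\le C\Big[N(\Delta+1)D\tau^2+\rho\,\theta^k+\sum_{j=0}^k\theta^{k-j}\pi_j\Big],\qquad\theta=e^{-c/(N(\Delta+1))}.$$

*Proof.* See Section VIII-B.

**Remark 2.** Neither strategy uses $\rho$ or $D$. For constant disturbances, both converge globally and exponentially to $\mathbf x^*$. The game affects the bounds only through $\pi_j$, whose decay rate may depend on the game and the graph. The proofs apply to any reference sequence. In particular, a centralized strategy may take $\mathbf p\equiv\mathbf x^*$ and $\Delta=0$.

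**Remark 3.** The update (6) is a relative dead zone, an idea from robust adaptive control [15]. Bounding the control error by the total movement of a consistent estimate is also the idea of [16]. Here the dead zone is set by the whole network, and the resulting factor $N$ is shown to be unavoidable.

### C. Limits of all seeking strategies

**Theorem 3.** The following statements hold for every $h>0$, $m\ge1$, $\rho>0$ and $t\ge0$, even if $\mathbf g$ is required to be $C^\infty$.

1. Let $D>0$, let $n\ge2$ be an integer, and set $L_n=(1-2^{1-n})L$. If $\lfloor(N-1)/n\rfloor>3m$, then, with $1/0=\infty$,
$$\mathcal E_N(t)\ge\min\Big\{D\tau h\Big(\Big\lfloor\frac{N-1}{n}\Big\rfloor-3m\Big),\ \frac{D\tau^2}{2(1-2L_n\tau)_+}\Big\}.$$
2. If $L\tau>1/2$ and $N\ge N_0$, then $\mathcal E_N(t)\ge\frac\rho2e^{-Ct/(N\tau)}$, even for $D=0$.
3. If $L\tau>1$ and $N\ge N_0$, then $\mathcal E_N(t)=\infty$, even for $D=0$.

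*Proof.* See Sections VIII-C and VIII-D.

**Corollary 1.** The minimax error has three regimes.

1. If $L(\tau+\frac54h)<\frac12$, then
$$\frac{D\tau^2}{2(1-2L\tau)}\le\liminf_{N\to\infty}\mathcal E_N(\infty)\le\sup_N\mathcal E_N(\infty)\le\frac{D(\tau+\frac32h)^2}{2(1-2L\tau-\frac52Lh)}.$$
The two ends agree as $h\to0$ with $\tau$ fixed.
2. If $L\tau>\frac12$, $L(\tau+\frac32h)<1$ and $N\ge N_0$, then
$$c\big(\rho e^{-Ct/(N\tau)}+ND\tau^2\big)\le\mathcal E_N(t)\le C\big(\rho e^{-ct/(N\tau)}+ND\tau^2\big).$$
3. If $L\tau>1$ and $N\ge N_0$, then $\mathcal E_N(t)=\infty$.

*Proof.* The upper bounds follow from Theorems 1 and 2 and Remark 2. The lower bounds follow from Theorem 3. In case 1, let $N\to\infty$ and then $n\to\infty$. In case 2, fix $n$ with $L_n\tau>1/2$. ∎

**Remark 4.** The threshold $1/2$ has a simple explanation. While some player is at distance $M$ from its equilibrium action, the coupling can hide a disturbance of size $LM$, of either sign, at every other player. If the coupling at one of these players reverses, that player drifts by $2L\tau M$ before any strategy can react. When $2L\tau>1$, a few such players at a time maintain the deviation that hides all the other disturbances. A strategy can therefore be forced to learn the disturbances a few at a time.

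**Remark 5.** The lower bounds concern guarantees that are uniform over the uncertainty class. The smooth map $\mathbf g$ that defeats a strategy depends on the time horizon. It satisfies (2), but its Lipschitz constant may exceed $L$.

All the results also hold for linear time-varying couplings $A(t)(\mathbf x-\mathbf x^*)$, with $A$ measurable and of induced norm at most $L$. The upper bounds use only (2) along the trajectory. For the lower bounds, see the end of Section VIII-C.

The last result concerns strategies that do not share measurements. A *local rule* maps one player's delayed samples of $x_i-x_i^*$ to its own input, as in Definition 1 with $N=1$. It *rejects steps within $c_0\ge0$* if an uncoupled player with $x_i(0)=x_i^*$ and disturbance $w\mathbf 1_{t\ge kh}$ satisfies $\limsup_{t\to\infty}|x_i(t)-x_i^*|\le c_0$, for all $w>0$ and all integers $k\ge0$.

**Theorem 4.** Let $L\tau>1/2$ and $D=0$. Suppose that all players use one local rule that is independent of $N$ and rejects steps within $c_0$. There is a constant $C$ such that, if $\rho>Cc_0$, then

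$$\sup_{\text{admissible triples}}\ \sup_{t\ge0}\|\mathbf x(t)-\mathbf x^*\|\to\infty\quad\text{as }N\to\infty.$$

*Proof.* See Section VIII-E.

The rule may be nonlinear or adaptive, and $c_0>0$ allows chattering. In contrast, Theorem 2 with $\mathbf p\equiv\mathbf x^*$ bounds the same quantity by a constant multiple of $\rho$ on every connected graph.

## V. Application to velocity-actuated mobile sensor networks

Consider the following case of the connectivity game discussed in [1]. Sensor $i$ has position $x_i\in\mathbb R^2$, target $q_i$ and cost

$$f_i(\mathbf x)=a_i\|x_i-q_i\|_2^2+\sum_jc_{ij}\|x_i-x_j\|_2^2.$$

Here $a_i>0$, and $c_{ij}\ge0$ vanishes unless $j$ is a neighbor of $i$. Suppose that $\sum_jc_{ij}\le\kappa a_i$ for all $i$, and that the $2N$ coordinates obey (1). Replace (3) by

$$p_i[k+1]=\frac{a_iq_i+\sum_jc_{ij}p_j[k]}{a_i+\sum_jc_{ij}},\qquad\pi_0\le\rho.\tag{7}$$

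**Corollary 2.** Let $D=0$ and $0<\epsilon\le\rho/4$. If $L(\tau+\frac54h)<\frac12$, then for every admissible triple, (4), (5) and (7) keep the error below $\epsilon$ after a time $O(\tau\log(\rho/\epsilon))$. The implied constant depends only on $Lh$, $m$ and $\kappa$. If $L\tau>1/2$ and $N\ge N_0$, no strategy can guarantee this accuracy from a time earlier than $cN\tau\log(\rho/\epsilon)$.

*Proof.* The map (7) is the best-response map. It contracts the maximum norm by the factor $\kappa/(1+\kappa)$, so its fixed point is the unique equilibrium and $\pi_k\le\rho(\kappa/(1+\kappa))^k$. Apply Theorem 1, Remark 2 and Theorem 3. ∎

## VI. Numerical Example

We evaluate the bounds for $\tau=0.1$, $h=0.01$ and $D=1$.

For $L=4$, Theorem 1 gives a steady-state error below $0.067$ for every $N$.

For $L=8$, Theorem 2 still gives a finite error. However, Theorem 3 with $n=3$ shows that no strategy can guarantee less than $0.001(\lfloor(N-1)/3\rfloor-30)$. This is $0.97$ for $N=3001$ and $9.97$ for $N=30001$.

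## VII. Conclusions

Under delayed sampling and a linear growth bound on the coupling, worst-case Nash equilibrium seeking in large networks has thresholds at $L\tau=1/2$ and $L\tau=1$. Below the first, local linear observers are asymptotically optimal. Between the two, the problem is solvable at a cost proportional to $N$. Above the second, no uniform error bound exists.

The thresholds are sharp as $h\to0$. For fixed $h$, two intervals of $L\tau$ of width $O(Lh)$ are not fully classified. It also remains open whether the factor $\Delta+1$ in Theorem 2 is necessary for distributed strategies.

## VIII. Proofs

We translate and rescale so that $\mathbf x^*=0$ and $h=1$. Thus $\tau=m$, and $L,D$ stand for $Lh,Dh^2$.

### A. Proof of Theorem 1

We begin with estimates that serve both observers. Put

$$\bar L=\frac{L}{1-L/2},\qquad\gamma=(m+1)\bar L,\qquad\bar{\mathbf b}_j=\int_j^{j+1}\mathbf b,\qquad E_j=\max\{\|\mathbf x[j]\|,\|\mathbf x[j+1]\|\}.$$

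The hypotheses of Theorems 1 and 2 give $\gamma<1/2$ and $\gamma<1$, respectively.

Let $M_j$ be the maximum of $\|\mathbf x\|$ on $[j,j+1]$. Since the input is constant there, for $0<s<1$,

$$\mathbf x(j+s)-(1-s)\mathbf x[j]-s\mathbf x[j+1]=s(1-s)\Big(\frac1s\int_j^{j+s}\mathbf z-\frac1{1-s}\int_{j+s}^{j+1}\mathbf z\Big).$$

The two means of $\mathbf b$ differ by at most $D/2$, and $\|\mathbf z-\mathbf b\|\le LM_j$. Hence $M_j\le E_j+D/8+LM_j/2$, which gives

$$M_j\le\frac{E_j+D/8}{1-L/2},\qquad\|\mathbf Z[j]-\bar{\mathbf b}_j\|\le\bar L(E_j+D/8).\tag{8}$$

On $[0,m]$ the input is zero, so $\|\mathbf x\|\le C(\rho+D)$ by Gronwall's inequality. For $k\ge m$, (4) gives

$$\mathbf x[k+1]=\mathbf p[k]+\sum_{j=k-m}^k(\mathbf Z[j]-\hat{\mathbf z}[k]).\tag{9}$$

We also need a comparison estimate. Suppose that $a_k,\varphi_k\ge0$, $0<\kappa<1$, and

$$a_{k+1}\le\kappa\max_{k-q\le j\le k+1}a_j+\varphi_k\qquad(k\ge k_0).$$

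Let $X_k=\max_{k-q\le j\le k}a_j$ and $\vartheta=\kappa^{1/(q+1)}$. Then

$$X_k\le\frac1\kappa\Big(\vartheta^{k-k_0}X_{k_0}+\frac1{1-\kappa}\sum_{j=k_0}^{k-1}\vartheta^{k-1-j}\varphi_j\Big).\tag{10}$$

Indeed, $a_{k+1}\le\kappa X_k+\varphi_k/(1-\kappa)$. Therefore $Y_k=\max_{k-q\le j\le k}\vartheta^{k-j}a_j$ satisfies $\vartheta^qX_k\le Y_k\le X_k$ and $Y_{k+1}\le\vartheta Y_k+\varphi_k/(1-\kappa)$.

Now use (5). Equations (8) and (9) first give $\|\mathbf x[m+1]\|\le C(\rho+D+\pi_m)$. For $k\ge m+1$, since $\|\bar{\mathbf b}_j-\bar{\mathbf b}_l\|\le D|j-l|$, they give

$$\|\mathbf x[k+1]\|\le\pi_k+\frac{D(m+1)(m+2)}2+2\gamma\Big(\max_{k-m-1\le j\le k+1}\|\mathbf x[j]\|+\frac D8\Big).$$

The constant solution $E^*$ of the corresponding equality with $\pi_k=0$ satisfies

$$E^*+\frac D8=\frac{D(m+3/2)^2}{2(1-2\gamma)}.$$

Apply (10) to $a_k=(\|\mathbf x[k]\|-E^*)_+$, with $\kappa=2\gamma$, $\varphi_k=\pi_k$ and $q=k_0=m+1$. The theorem follows from (8) and the identity $(1-2\gamma)(1-L/2)=1-2Lm-5L/2$. ∎

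### B. Proof of Theorem 2

Set $F_j=D+\pi_j$ for $j\ge0$. For $j<0$, set $F_j=0$ and $\bar{\mathbf b}_j=\mathbf b(0)$. Define

$$B_j=\|\boldsymbol\zeta[j]-\bar{\mathbf b}_j\|,\qquad\delta_j=\|\boldsymbol\zeta[j]-\boldsymbol\zeta[j-1]\|.$$

*Step 1: the observer.* The update (6) projects $\zeta_i[j-1]$ onto the interval with center $Z_i[j]$ and radius $r[j]$. We have $|r[j]-\bar LE_j|\le\bar L\pi_j$ and $\bar L<1/2$. By (8), $\bar b_{j,i}$ lies within $F_j/2$ of this interval. The projection of a point lies between that point and any point of the interval. Hence

$$|\zeta_i[j]-\bar b_{j,i}|+|\zeta_i[j]-\zeta_i[j-1]|\le|\zeta_i[j-1]-\bar b_{j-1,i}|+2F_j.$$

Taking the maximum over $i$, or summing over $i$ and $j$, gives

$$B_j\le B_{j-1}+2F_j,\qquad\sum_{j=a+1}^k\delta_j\le N\Big(B_a+2\sum_{j=a+1}^kF_j\Big).\tag{11}$$

Since $\zeta_i[j]$ belongs to the interval, for $j\ge0$ we also have

$$B_j\le2r[j]+F_j/2\le E_j+2F_j.\tag{12}$$

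Thus a single period with small $E_j$ makes all the estimates accurate.

*Step 2: two bounds on the actions.* In (9), compare $\mathbf Z[j]$ either with $\bar{\mathbf b}_j$, using (8), or with $\boldsymbol\zeta[j]$, using $\|\mathbf Z[j]-\boldsymbol\zeta[j]\|\le r[j]$. This gives

$$\|\mathbf x[k+1]\|\le\gamma\max_{k-m\le j\le k+1}\|\mathbf x[j]\|+\varphi_k\qquad(k\ge m)$$

for each of the two choices

$$\varphi_k=C\Big(B_{k-\nu}+\sum_{j=k-\nu+1}^kF_j\Big),\qquad\varphi_k=C\Big(\sum_{j=k-m}^kF_j+\sum_{j=k-\nu+1}^k\delta_j\Big).$$

Put

$$X_k=\max_{k-m\le j\le k}\|\mathbf x[j]\|,\qquad U_k=X_k+B_{k-\nu},\qquad\Sigma(a,k)=\sum_{j=a-\nu+1}^{k-1}F_j.$$

The first choice, with (10) and (11), gives

$$U_k\le C\big(\vartheta^{k-a}X_a+B_{a-\nu}+\Sigma(a,k)\big),\qquad k\ge a\ge m.\tag{13}$$

For the second choice, sum (10) over $Q$ steps. Each $\delta_j$ occurs in at most $\nu$ of the terms $\varphi_k$. By (11),

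$$\sum_{k=a+1}^{a+Q}X_k\le C\nu N\big(U_a+\Sigma(a,a+Q)\big).\tag{14}$$

*Step 3: contraction.* Take an integer $Q\ge\nu N$ and write $\Sigma=\Sigma(a,a+3Q)$. Since $E_j\le X_{j+1}$, (12) and (14) give an index $j\in[a,a+Q-1]$ with

$$B_j\le C\frac{\nu N}{Q}U_a+C\Sigma.$$

Let $a'=j+\nu\le a+2Q$. By (13), $X_{a'}\le C(U_a+\Sigma)$. A second use of (13), now starting at $a'$, yields

$$U_{a+3Q}\le C\Big(\vartheta^Q+\frac{\nu N}Q\Big)U_a+C\Sigma.$$

Choose $Q=C_1\nu N$, with an integer $C_1$ depending only on $L$ and $m$, so that the coefficient of $U_a$ is at most $1/2$.

Iterate from $U_m\le C(\rho+D)$, and use (13) at the intermediate times. Each $F_j$ occurs in at most two of the sums $\Sigma$. With $\theta=2^{-1/(3Q)}$, we obtain

$$U_k\le C\Big((\rho+D)\theta^k+\sum_{j=0}^{k-1}\theta^{k-j}(D+\pi_j)\Big).$$

Finally, $\sum_{j\ge0}\theta^j\le C\nu N$ and $\nu\le(m+1)(\Delta+1)$. The theorem follows from (8). ∎

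### C. Two lemmas for the lower bounds

We first construct an unfavorable trajectory in which the coupling is a function of time. We then reproduce its samples with a smooth function of the state.

Fix integers $n\ge2$ and $K\ge m+1$ with $N\ge n(K+m)+1$, and fix $0<\lambda<(1-2^{1-n})L$. The symbol $\equiv$ between indices denotes congruence modulo $K$.

A *schedule* consists of numbers $W_k>0$, $P_k\ge0$ and continuous functions $\beta_k\ge0$ on $[0,\infty)$, for $k\ge0$. The function $\beta_k$ is a disturbance that is hidden until time $k$. It is then reinforced by a push $P_k$ for $m$ periods. The number $W_l$ is the amount of coupling available in period $l$. Put

$$A_k=mP_k+\int_k^{k+m}\beta_k,\qquad H_{k,l}=\sum_{k'\equiv k,\ k'>l}\int_l^{l+1}\beta_{k'}.$$

The schedule is *feasible* if the following hold for all $k,l\ge0$.

- **(F1)** For every choice of signs, $\sum_{k'\equiv k}\pm\beta_{k'}$ is piecewise linear and $D$-Lipschitz, and its modulus at time $0$ is at most $\rho/m$.
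- **(F2)** $H_{k,l}+\sum_{k'\equiv k,\ k'\le l<k'+m}P_{k'}\le W_l$.
- **(F3)** $W_{k+m}\le\lambda(A_k-H_{k,k+m})$, and $W_l\le\lambda\rho$ if $l<m$.

**Lemma 2.** Fix a strategy and a feasible schedule. There are an initial state with $\|\mathbf x(0)\|\le\rho$, a piecewise linear $D$-Lipschitz $\mathbf d$ with $m\|\mathbf d(0)\|\le\rho$, a measurable $\mathbf v$, and sets $G_l\subset[l,l+1)$ with $|G_l|\ge1-2^{1-n}$, such that the closed-loop solution of $\dot{\mathbf x}=\mathbf u+\mathbf d+\mathbf v$ has the following properties.

- (a) On $G_l$, $\|\mathbf v\|\le W_l/|G_l|$ and $\|\mathbf x\|\ge W_l/\lambda$. Outside these sets, $\mathbf v=0$.
- (b) $\|\mathbf x[k+m]\|\ge A_k$ for all $k\ge0$.
- (c) The samples are nonzero and pairwise distinct.

*Proof.* *Selection of signs.* Given $n$ continuous functions $\phi_j$ on $[l,l+1]$, we can choose signs $\sigma_j$ so that $\sigma_j\phi_j(l)\ge0$ for the first function and

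$$G_l=\{t\in[l,l+1):\max_j\sigma_j\phi_j(t)\ge0\}$$

has measure at least $1-2^{1-n}$. Indeed, each of the other $n-1$ signs can be chosen to cover at least half of the set not yet covered.

*Groups.* Choose disjoint groups $S_{-m},\dots,S_{K-1}$ of $n$ players each, and one spare player. Set $S_{k+K}=S_k$ for $k\ge0$. Any remaining player has $d_j=v_j=0$.

The input on $[0,m)$ does not depend on any data. For $-m\le k<0$, select signs for the functions $\phi_j(t)=\int_0^tu_j$, $j\in S_k$, on period $k+m$. Give these players $x_j(0)=\sigma_j\rho$ and $d_j=v_j=0$. Then $\|\mathbf x\|\ge\rho$ on $G_l$ for $l<m$. All other players start at zero.

*Construction of the samples.* Below, sums for player $j$ run over the indices $k\ge0$ with $j\in S_k$. For a player in these groups, prescribe the integral of $d_j+v_j$ over period $l$ to be

$$I_{l,j}=\sum_{k\le l}\sigma_{k,j}\Big(\int_l^{l+1}\beta_k+P_k\mathbf 1_{l<k+m}\Big).\tag{15}$$

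This expression does not involve signs with $k>l$, so the signs can be chosen recursively.

Suppose that $\mathbf x[0],\dots,\mathbf x[k]$ and the earlier signs are determined. The strategy then determines $\mathbf u$ on $[0,k+m+1)$. Select $\sigma_{k,j}$, $j\in S_k$, and $G_{k+m}$ for the functions

$$\phi_j(t)=x_j[k]+\int_k^t\Big(u_j+\sum_{k'<k}\sigma_{k',j}\beta_{k'}\Big),\qquad k+m\le t\le k+m+1.$$

For the spare player, choose $I_{k,j}\in[-W_k,W_k]$ so that its next sample differs from zero and from all its earlier samples. These choices determine $\mathbf x[k+1]$ and ensure (c).

*Construction of the signals.* With all signs fixed, set $d_j=\sum_k\sigma_{k,j}\beta_k$, and $d_j=0$ for the spare player. On period $l$, set

$$v_j(t)=\frac{\mathbf 1_{G_l}(t)}{|G_l|}\Big(I_{l,j}-\int_l^{l+1}d_j\Big).$$

These signals produce the prescribed samples, and hence the prescribed inputs. Condition (F1) gives the requirements on $\mathbf d$, and (F2) gives $\|\mathbf v\|\le W_l/|G_l|$.

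Let $j\in S_k$, $k\ge0$, and let $t$ lie in period $k+m$. Each later index $k'$ of this player exceeds $k+m$. Its term $\beta_{k'}$ is canceled exactly over every complete period before time $k'$. Over a part of period $k+m$, its net effect is a difference of two numbers in $[0,\int_{k+m}^{k+m+1}\beta_{k'}]$. The earlier pushes of this player have ended by time $k$. Therefore

$$\sigma_{k,j}x_j(t)\ge\sigma_{k,j}\phi_j(t)+A_k-H_{k,k+m},$$

and the last term is absent at $t=k+m$. The selection of the signs and (F3) now give (a) and (b). ∎

**Lemma 3.** Let $N\ge3$, let $T$ be a positive integer, and let $\mathbf a$ be piecewise smooth on $[0,T]$. Suppose that $\dot{\bar{\mathbf x}}=\mathbf a+\bar{\mathbf v}$, where $\|\bar{\mathbf v}\|\le L'\|\bar{\mathbf x}\|$ for some $L'<L$. Suppose also that $\bar{\mathbf v}=0$ whenever $\|\bar{\mathbf x}\|<\epsilon$, for some $\epsilon>0$, and that $\bar{\mathbf x}[0],\dots,\bar{\mathbf x}[T]$ are nonzero and distinct.

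Then there is a $C^\infty$ map $\mathbf g$ with $\|\mathbf g(\mathbf x)\|\le L\|\mathbf x\|$ such that the solution of $\dot{\mathbf x}=\mathbf a+\mathbf g(\mathbf x)$, $\mathbf x(0)=\bar{\mathbf x}(0)$, has the same samples.

*Proof.* We modify the path three times without changing its samples. At each stage, $\mathbf x$ is the current path and $\mathbf v=\dot{\mathbf x}-\mathbf a$. A *breakpoint* is an integer or an endpoint of a smooth piece of $\mathbf a$.

*Step 1: avoid the origin.* Choose a closed neighborhood $J$ of the integers on which $\bar{\mathbf x}\ne0$. Take a smooth scalar function $\psi$ that vanishes at the integers and equals one outside $J$. Add $\psi(t)\boldsymbol\xi$ to the path, where $\boldsymbol\xi$ is small and $-\boldsymbol\xi$ is outside the null set $\bar{\mathbf x}([0,T])$.

The new path avoids the origin. On $J$, and wherever $\|\bar{\mathbf x}\|\ge\epsilon$, the margin $L-L'$ absorbs the change. At all other times $\mathbf v=0$. Hence, for some $\epsilon_0>0$,

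$$\|\mathbf v(t)\|\le L\|\mathbf x(t)\|-\epsilon_0\quad\text{for almost every }t.\tag{16}$$

*Step 2: smooth the coupling.* Mollify $\mathbf v$, and compose the result with a smooth map of time that is close to the identity and constant near each breakpoint. The new $\mathbf v$ is arbitrarily close to the old one in $L^1$. Each of its values is an average of old values at nearby times. Restore the integral over each period by adding a small bump away from the breakpoints.

The path changes arbitrarily little. By its uniform continuity, (16) persists with a smaller $\epsilon_0$. Now $\mathbf v$ is smooth and is constant near each breakpoint.

*Step 3: remove self-intersections.* We use a standard general position argument. Let $\Psi$ be the space of smooth scalar functions that vanish at the integers and are affine near each breakpoint. There are $\psi_1,\dots,\psi_R\in\Psi$ whose derivatives have no common zero and which separate every pair of distinct times that are not both integers.

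To see this, let $\chi_t$ be a cutoff that equals one near $t$ and has sufficiently small support. The function $s\mapsto(s-t)\chi_t(s)$ has nonzero derivative near $t$ and separates pairs near $(t,t)$. For distinct integers $t,t'$, the two corresponding functions separate all other pairs near $(t,t')$. For any remaining pair, a cutoff around a noninteger member separates all nearby pairs. Compactness of $[0,T]^2$ gives a finite family.

Add $\sum_r\psi_r(t)\boldsymbol\xi_r$ to the path. Locally, an equality $\mathbf x(t)=\mathbf x(s)$ at a separated pair determines one vector $\boldsymbol\xi_r$ as a Lipschitz function of $t$, $s$ and the other vectors. Since $N>2$, the parameters that allow such an equality form a null set. The same argument applies to $\dot{\mathbf x}(t)=0$ away from the breakpoints.

Choose small parameters outside these null sets. As the samples are distinct, the path is now injective. It is regular away from the breakpoints, and the conclusions of Step 2 still hold.

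*Step 4: extend.* The path is a homeomorphism onto its image. Near each of its points, the assignment $\mathbf x(t)\mapsto\mathbf v(t)$ has a smooth extension to a ball. At a breakpoint the extension is constant, and elsewhere it exists because the path is a smooth embedded curve. By (16), the balls can be chosen so small that each extension has norm at most $L\|\mathbf x\|$.

Combine finitely many extensions using smooth nonnegative weights, supported in the balls, whose sum is at most one and equals one on the path. The resulting $\mathbf g$ satisfies the growth bound and $\mathbf g(\mathbf x(t))=\mathbf v(t)$. Uniqueness of solutions completes the proof. ∎

The trajectory in Lemma 2 satisfies the hypotheses of Lemma 3 on every finite horizon, with $\mathbf a=\mathbf u+\mathbf d$ and $L'=\lambda/(1-2^{1-n})$. The resulting triple is admissible because $\mathbf g(0)=0$. By induction over the periods, the strategy receives the same samples and applies the same inputs. Thus every feasible schedule gives

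$$\mathcal E_N(t)\ge A_k\qquad\text{whenever }k+m\ge t.\tag{17}$$

For the linear couplings in Remark 5, Lemma 3 is not needed. Take $A(t)=\mathbf v(t)\mathbf e_j^T/x_j(t)$, where $j$ is the first index maximizing $|x_j(t)|$, and take $A(t)=0$ when $\mathbf x(t)=0$.

### D. Proof of Theorem 3

*Statement 1.* Take $K=\lfloor(N-1)/n\rfloor-m>2m$ and $\bar W=D(K-2m)/2$. For $l<m$, set $W_l=\min\{\bar W,\lambda Dm^2/2,\lambda\rho\}$. Define recursively

$$P_k=\begin{cases}0,&k<K,\\W_{k-K},&k\ge K,\end{cases}\qquad\beta_k(t)=\big(P_k+mD-D|t-k-m|\big)_+,$$

$$W_{k+m}=\min\{\bar W,\lambda A_k\},\qquad\text{where }A_k=2mP_k+Dm^2/2.$$

By induction, $W_k$ and $P_k$ are nondecreasing.

The support of $\beta_k$ lies within distance $K/2$ of $k+m$. Thus the functions in one congruence class have nonoverlapping supports. They all vanish at time zero, which gives (F1). Also, $H_{k,l}=0$ for $k\le l\le k+m$. This gives (F3), and it gives (F2) during a push, since then $P_k\le W_l$.

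In any other period $l$, only the first index $k>l$ of the class can contribute to (F2). Since $k-K\le l$, its contribution is at most $\beta_k(k)=P_k\le W_l$. The schedule is therefore feasible.

The limits satisfy

$$W_\infty=\min\{\bar W,\lambda A_\infty\},\qquad A_\infty=2mW_\infty+Dm^2/2.$$

Hence either $A_\infty\ge mD(K-2m)$ or $(1-2\lambda m)A_\infty=Dm^2/2$. Apply (17) and let $\lambda\uparrow L_n$.

*Statement 2.* Choose $n$ and $\lambda$ with $2\lambda m>1$. Then choose $\eta\in(0,1/2]$ with

$$\lambda\big(2m(1-\eta)-\eta\big)\ge1.$$

Let $K=\lfloor(N-1)/n\rfloor-m$ and $w_k=\frac{\rho}{2m}\eta^{\lfloor k/K\rfloor}$. Use the constant functions $\beta_k$ given by

$$\beta_k=P_k=(1-\eta)w_k,\qquad W_l=w_{(l-m)_+}.\tag{18}$$

The identity $\sum_{i\ge0}\beta_{k+iK}=w_k$ gives (F1). During the push with index $k$, the left side of (F2) is $(1-\eta)w_k+\eta w_k=w_k\le W_l$. In any other period it equals $w_k\le W_l$, where $k>l$ is the next index of the class. Finally, $A_k=2m(1-\eta)w_k$, $H_{k,k+m}=\eta w_k$ and $w_0\le\lambda\rho$, so (F3) holds.

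Taking $k=\lfloor t\rfloor$ in (17) gives $\mathcal E_N(t)\ge\frac\rho2\eta^{t/K}$. For large $N$ we have $K\ge\max\{m+1,N/(2n)\}$, which proves the statement.

*Statement 3.* Choose $n$ and $\lambda$ with $\lambda m>1$. Take $K=m+1$, $\beta_k=0$ and

$$P_k=W_k=\lambda\rho(\lambda m)^{\lfloor k/m\rfloor}.$$

The sequence $W_k$ is nondecreasing and $W_{k+m}=\lambda A_k$, so the schedule is feasible. Since $A_k\to\infty$, (17) completes the proof. ∎

### E. Proof of Theorem 4

Choose $n$ and $\lambda$ with $2\lambda m>1$, and choose $\mu\in(1,2\lambda m)$. Put

$$\omega_s=\mu^s\frac\rho{2m},\qquad c_1=(2m-\mu/\lambda)\omega_0.$$

For a suitable $C$, the condition $\rho>Cc_0$ means that $c_1>c_0$.

Define integers $T_s$ recursively, starting with $T_0=0$. Let $\xi_s$ be the response of one uncoupled player, starting at zero, to the step $\omega_s\mathbf 1_{t\ge T_s}$. Choose $T_{s+1}\ge T_s+m$ so that $|\xi_s(t)|\le c_1$ for all $t\ge T_{s+1}$.

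Fix $q\ge1$. Apply Lemma 2 to a first set of players, with the schedule (18) and $K>T_q$. This gives sets $G_l$ on which $\|\mathbf x\|\ge\omega_0/\lambda$ for $l\le T_q$. Because the rule is local, adding players does not change this trajectory.

For each pair of integers $(s,l)$ with $0\le s<q$ and $T_{s+1}\le l\le T_q$, add a player with zero initial state and zero disturbance. In period $j$, let its coupling be $\mathbf 1_{G_j}/|G_j|$ times

$$\begin{cases}\omega_s,&T_s\le j<l-m,\\-\omega_s,&l-m\le j<l,\\0,&\text{otherwise.}\end{cases}$$

Its samples agree with those of $\xi_s$ through time $l-m$. Its input therefore agrees with that of $\xi_s$ until time $l+1$. On $[l,l+1]$, its action is at most

$$\xi_s(t)-2m\omega_s\le c_1-2m\omega_s\le-\omega_{s+1}/\lambda.$$

Consequently, if $T_s\le j<T_{s+1}$ and $s<q$, then on $G_j$ we have $\|\mathbf x\|\ge\omega_s/\lambda$ and $\|\mathbf v\|\le\omega_s/|G_j|$. Outside these sets, $\mathbf v=0$. The samples remain nonzero and distinct.

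Lemma 3 on $[0,T_q]$ now gives an admissible triple with constant disturbances and

$$\|\mathbf x[T_q]\|\ge\mu^q\omega_0/\lambda.$$

The construction uses finitely many players, and any number of uncoupled players can be added. Since $q$ is arbitrary, the theorem follows. ∎
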